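# On the Hardness of Learning One Hidden Layer Neural Networks with Any Non-Polynomial Activation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask for which activation functions one hidden layer neural networks are hard to learn under standard Gaussian inputs and Gaussian label noise. Among activations whose total variation grows at most polynomially, the hard ones are exactly the non-polynomial ones, that is, exactly the universal approximators. For every such activation, a polynomial-time weak learner would give both (1) a polynomial-time quantum algorithm for GapSVP within the fixed factor $\tilde O(n^{3/2})$, and (2) a polynomial-time algorithm that learns DNF formulas from uniformly random examples. The hard networks have polynomial width and weights, and the noise may be as small as $2^{-\mathrm{poly}(d)}$. The proof tunes the approximation error of a network so that it can be simulated without knowing the hidden weights.

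## 1. Introduction

We study regression with a neural network as the target. A learner receives independent samples $(x,f(x)+\sigma\xi)$, where $x\sim\mathcal N(0,I_d)$, $\xi\sim\mathcal N(0,1)$ and
$$f(x)=\sum_{j=1}^k a_j\,\rho(\langle w_j,x\rangle+b_j). \tag{1.1}$$
The activation $\rho$ is known and the weights are not. The learner must predict $f$ on a new input in polynomial time.

Li, Zadik and Zampetakis [LZZ24] proved that when $\rho$ is the ReLU, even slightly beating the constant predictor is as hard as worst-case lattice problems. Their proof uses the fact that ReLUs can draw a periodic function *exactly* on a long interval. They point out that their reduction cannot work with a standard approximation in its place.

This obstacle is real. Adversarial noise can absorb an approximation error, but Gaussian noise averages out and leaves the error exposed. For instance, $\cos(\gamma\langle w,x\rangle)+\eta\langle w,x\rangle$ is $\eta$-close to a hard target, yet $\mathrm{poly}(d/\eta)$ samples reveal the unit vector $w$. One could therefore hope for an activation that approximates every function, but whose errors always give the hidden directions away.

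<p align="center"><i>Is there an activation for which one hidden layer networks are both universal approximators and learnable in polynomial time under Gaussian inputs and Gaussian noise?</i></p>

We show that, under a mild regularity condition, there is none.

### 1.1. Prior work

Leshno, Lin, Pinkus and Schocken [LLPS93] showed that the networks (1.1) are universal approximators exactly when $\rho$ is not a polynomial. Integral representations and approximation rates for general activations appear in [SM17, SX20].

Under Gaussian inputs, lower bounds against restricted statistical query algorithms are known for many activations [SVWX17, GGJKK20, DKKZ20]. Lower bounds against all efficient algorithms are known for deeper ReLU networks [DV21, CGKM22]. On the algorithmic side, bias-free positive combinations of ReLUs were recently shown to be learnable in polynomial time [DDWZ26, Zhe26].

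The closest results start from the Continuous LWE problem [BRST21]. Song, Zadik and Bruna [SZB21] proved that periodic neurons are hard to learn under small adversarial noise, and [LZZ24] replaced this noise by Gaussian noise. The GapSVP factor in [LZZ24] grows with $1/\sigma$ and with the sample size of the learner. They also reach $\sigma=2^{-d^{\eta}}$ for $\eta<1/2$, assuming that GapSVP is hard within subexponential factors.

Noisy sparse parities were embedded into Gaussian space in [KK14, GKK19]. Those reductions concern agnostic learning, where the labels need not come from a function in the class.

### 1.2. Contribution

Call an activation *tame* if its total variation on $[-T,T]$ grows at most polynomially in $T$. This covers every Lipschitz function and every monotone function of polynomial growth, including discontinuous ones.

**Theorem 1.1** (Informal; see Theorem 3.1). *Let $\rho$ be tame and not a polynomial, let $c>0$, and let $2^{-\mathrm{poly}(d)}\le\sigma\le1$. Suppose that $\rho$-networks with width and weights at most $d^c\log(2/\sigma)$ can be weakly learned in polynomial time under noise $\mathcal N(0,\sigma^2)$. Then $\tilde O(n^{3/2})$-GapSVP has a polynomial-time quantum algorithm, and DNF formulas are learnable in polynomial time under the uniform distribution.*

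Polynomial activations are easy to learn, so we obtain a dichotomy. For the ReLU itself, the theorem goes beyond [LZZ24] in three ways.

- The GapSVP factor depends neither on the learner nor on the noise.
- Every noise level $2^{-\mathrm{poly}(d)}$ is covered, at polynomial width.
- Hardness has a second basis that does not mention lattices. A learner would solve the uniform-distribution DNF and junta problems.

The second basis also applies to networks of polylogarithmic size with a single hidden direction (Theorem 3.3). Unlike the main reduction of [LZZ24], ours does not preserve the dimension: $d$ is a polynomial in $n$.

### 1.3. Organization

Section 2 gives the definitions and the two published reductions that we use. Section 3 states the results and sketches the proof. Section 4 constructs a univariate network, and Section 5 simulates its noisy labels. Section 6 raises the signal-to-noise ratio, and Section 7 completes the proofs.

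## 2. Preliminaries

### 2.1. Notations

Logarithms are in base 2. We write $\mathbb T=\mathbb R/\mathbb Z$ and $e(t)=\exp(2\pi\mathrm it)$. The standard Gaussian densities on $\mathbb R$ and $\mathbb R^d$ are $\nu$ and $\nu_d$. Distances between distributions are in total variation.

Let $H_p$ be the orthonormal Hermite polynomials for $\nu$. Cramér's inequality gives $|H_p(z)|\le2\exp(z^2/4)$. By Mehler's formula, for $|\kappa|<1$ the density of $\mathcal N(\kappa z,1-\kappa^2)$ at $y$ is
$$\nu(y)\sum_{p\ge0}\kappa^pH_p(z)H_p(y). \tag{2.1}$$

We often use that a Riemann sum of mesh $\delta$ for a function of total variation $V$ is within $V\delta$ of the integral.

### 2.2. Learning networks with Gaussian inputs

**Definition 2.1.** A function $\rho:\mathbb R\to\mathbb R$ is *tame* if there is an integer $A\geq1$ such that, for all $T\ge1$, the sum of $|\rho(0)|$ and the total variation of $\rho$ on $[-T,T]$ is at most $AT^A$. It is *non-polynomial* if it does not agree almost everywhere with a polynomial.

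A network (1.1) has *size* at most $k$ if its width and all of $|a_j|,\|w_j\|_2,|b_j|$ are at most $k$. Let $\mathcal F_k^\rho$ be the class of these networks. For tame $\rho$ and every fixed $p$,
$$\mathbb E|f(x)|^p\le\mathrm{poly}(k)\qquad\text{for all }f\in\mathcal F_k^\rho. \tag{2.2}$$

**Definition 2.2** (Weak learning). An algorithm *$\varepsilon$-weakly learns* $\mathcal F^\rho_k$ under noise $\sigma$ if the following holds for all large $d$ and all $f\in\mathcal F_k^\rho$ with $1/2\le\operatorname{Var}f\le4$. Given samples $(x,f(x)+\sigma\xi)$, with probability at least $2/3$ it outputs an efficiently evaluable $h$ with
$$\mathbb E(h(x)-f(x))^2\le\operatorname{Var}f-\varepsilon .$$

The promise on the variance only strengthens a lower bound.

Algorithms are randomized, compute with real numbers, and can sample explicit one-dimensional distributions. As in [LZZ24], we do not track rounding. Our reductions evaluate $\rho$ as a black box, and the parameters $\sigma(d)$ and $\varepsilon(d)$ are assumed efficiently computable. Learners and hypotheses are stopped at their time bounds, so they may be run on arbitrary data.

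### 2.3. Worst-case lattice problems and LWE

In GapSVP within a factor $\Gamma$, one is given an $n$-dimensional lattice and a number $t$. One must decide whether the shortest nonzero lattice vector has length at most $t$ or more than $\Gamma t$. This is conjectured to be hard for quantum algorithms whenever $\Gamma=\mathrm{poly}(n)$.

**Theorem 2.3** ([Reg09], with the normal form of [ACPS09]). *Let $q\le\mathrm{poly}(n)$ be prime and let $\alpha\in(0,1)$ satisfy $\alpha q>2\sqrt n$. Let $\chi$ be the law of $\mathcal N(0,\alpha^2q^2/2\pi)$ rounded to the nearest integer. Draw $s\sim\chi^n$ once, and consider samples $(u,\langle s,u\rangle+z \bmod q)$ with $u$ uniform in $\mathbb Z_q^n$ and $z\sim\chi$. If a polynomial-time algorithm distinguishes these from uniform samples with advantage $1/\mathrm{poly}(n)$, then GapSVP within $\tilde O(n/\alpha)$ has a polynomial-time quantum algorithm.*

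### 2.4. Noisy sparse parities

In the noisy parity problem, $I\subseteq[n]$ is unknown and $|I|\le r$. A sample is $(z,y)$, where $z$ is uniform in $\{\pm1\}^n$ and $y$ is $\prod_{i\in I}z_i$, flipped independently with some fixed probability at most $\eta<1/2$. We say that *sparse parities are easy* if $I$ can be found with high probability in time $\mathrm{poly}(n,2^r,1/(1-2\eta))$.

**Theorem 2.4** ([FGKP09]). *Suppose that sparse parities are easy. Then, from uniformly random examples, $T$-term DNF formulas can be learned to error $\varepsilon$ in time $\mathrm{poly}(n,T,1/\varepsilon)$, and $r$-juntas can be learned in time $\mathrm{poly}(n,2^r)$.*

### 2.5. Noisy characters

We will reduce both problems to the following one.

**Definition 2.5.** Let $s\in\mathbb Z^d$ and $\lambda\in[0,1]$. An *$(s,\lambda)$-source* is a distribution of pairs $(\theta,\zeta)\in\mathbb T^d\times\mathbb C$ such that $\theta$ is uniform, $|\zeta|\le1$, and
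$$\mathbb E[\zeta\mid\theta]=\lambda\,e(\langle s,\theta\rangle).$$
The source is *null* if $\lambda=0$.

Given a size parameter $N$, a *detector* is a $\mathrm{poly}(N)$-time algorithm that draws samples from a source and accepts every null source with probability at most $2^{-N}$. It *detects* $s$ if it accepts every $(s,\lambda)$-source with $\lambda\ge1/N$ with probability at least $1-2^{-N}$.

We can always increase the dimension of a source by appending independent uniform coordinates to $\theta$. This pads $s$ with zeros.

## 3. Main Result

**Theorem 3.1.** *Let $\rho$ be tame and non-polynomial. Let $c>0$ be a constant, $\varepsilon=1/\mathrm{poly}(d)$, $2^{-\mathrm{poly}(d)}\le\sigma\le1$, and $k=d^c\log(2/\sigma)$. If a polynomial-time algorithm $\varepsilon$-weakly learns $\mathcal F_k^\rho$ under noise $\sigma$, then both of the following hold.*

*(a) GapSVP within $\tilde O(n^{3/2})$ has a polynomial-time quantum algorithm.*

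*(b) Sparse parities are easy. In particular, polynomial-size DNF formulas and $O(\log n)$-juntas are learnable in polynomial time under the uniform distribution.*

**Corollary 3.2.** *Assume that (a) or (b) is false. Let $\rho$ be tame, $c>0$, and $1/\mathrm{poly}(d)\le\sigma\le1$. Then $\mathcal F^\rho_{d^c}$ can be weakly learned in polynomial time, with inverse-polynomial $\varepsilon$, if and only if $\rho$ agrees almost everywhere with a polynomial.*

*Proof.* If $\rho$ is non-polynomial, apply Theorem 3.1 with $c/2$. Otherwise $f$ is almost everywhere a polynomial of bounded degree, so it has $\mathrm{poly}(d)$ Hermite coefficients. By (2.2), the empirical estimate of each one from $m$ samples has variance $\mathrm{poly}(d)/m$. This learns $f$ to mean squared error $1/d$ in polynomial time. ∎

If the learner must achieve vanishing error, much smaller networks suffice.

**Theorem 3.3.** *For every tame non-polynomial $\rho$ there is a constant $C$ with the following property. Consider networks of size $(\log d)^C$ whose vectors $w_j$ are all parallel, under noise $\sigma=1$. Suppose that for some $c>0$ a polynomial-time algorithm learns them to mean squared error $d^{-c}$, with probability at least $2/3$. Then sparse parities are easy.*

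### 3.1. Proof Sketch and Comparison with [LZZ24]

The reduction of [LZZ24] knows $\gamma\langle w,x\rangle$ approximately modulo 1. It applies a periodic function to this number and hides the error under Gaussian noise. This requires a periodic target, and an error that is small compared with the inverse sample size. We avoid both requirements in three steps.

First, consider a weak signal $y=\kappa g(t)+\sqrt{1-\kappa^2}\,\xi$, where $t$ is a hidden affine function of $x$ and $\kappa$ is inverse polynomial. By (2.1), the law of $y$ depends on $g$ only through $H_1(g),\dots,H_P(g)$, up to an error $O(\kappa^{P+1})$. We ask that these $P$ functions have no low frequencies. This is a finite system of equations in the output weights. A periodic function solves it, and we correct an approximating network into a solution. The exponent in the size of the network does not depend on $P$, so one size bound defeats learners of every polynomial sample complexity.

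Second, we simulate the remaining frequencies one at a time. For each sample we choose a random frequency, lift a noisy character to a Gaussian input at that frequency, and tilt the label slightly. The mixture has the correct law. The noise of the character enters only through the number $\lambda$, which we divide out. It therefore need not be small, which is why both a fixed GapSVP factor and noisy parities suffice.

Third, a weak signal plus Gaussian noise now looks like slightly larger Gaussian noise. That apparent noise can hide a slightly larger signal in a new direction. After $O(\kappa^{-2}\log(2/\sigma))$ rounds the signal has constant variance.

Some ingredients have precedents. Lifting from the torus to Gaussian space is used in [GVV22, DKMR22], and the latter also mixes over frequencies. Link functions whose transforms all lack low-degree correlations are constructed in [DPLB24], without the requirement that they be networks of a given activation.

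## 4. Networks with a Spectral Gap

From now on $\rho$ is a fixed tame non-polynomial activation, and implied constants may depend on it. We begin with a quantitative form of universality, in the spirit of [SM17, SX20].

**Lemma 4.1.** *There is a constant $C_1$ with the following property. Let $M\ge2$ be an integer, and let $u:\mathbb R\to[-M,M]$ be $1$-periodic and $M$-Lipschitz. Then some univariate $\rho$-network of size at most $M^{C_1}$ is within $1/M$ of $u$ everywhere on $[0,1]$. It can be found in time $\mathrm{poly}(M)$ from evaluations of $u$.*

*Proof.* The distributional derivative of $\rho$ of order $A+2$ is nonzero. Hence some rational translate and dilate $\psi$ of a standard smooth compactly supported bump satisfies $G(0)\ne0$, where
$$G_0=\rho*\psi,\qquad G=G_0^{(A+2)}=\rho*\psi^{(A+2)} .$$
The function $G_0$ and each of its derivatives are $O((1+|t|)^A)$.

Fix a smooth bump $\psi_1$ supported in $(1,2)$ with integral 1, and let $W(t)=\int G(\tau t)\psi_1(\tau)\,d\tau$. Then $W(0)\neq0$. For $|t|\ge1$, integration by parts in $\tau$ gives
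$$W(t)=(-t)^{-A-2}\int G_0(\tau t)\,\psi_1^{(A+2)}(\tau)\,d\tau=O(t^{-2}).$$
So $W$ is real, continuous, integrable and nonzero. Therefore $\widehat W(\omega_0)=\int W(v)e(-\omega_0v)\,dv$ is nonzero for some rational $\omega_0>0$. We have
$$\widehat W(\omega_0)\,e(\omega_0t)=\int_{\mathbb R}W(t-v)e(\omega_0v)\,dv=\int_{\mathbb R}\int_1^2G(\tau(t-v))\,\psi_1(\tau)\,e(\omega_0v)\,d\tau\,dv .$$

Let $U\geq 1$ and $|t|\le U$. Restricting to $|v|\le2U$ costs $O(1/U)$, by the decay of $W$. The remaining region has area $O(U)$, and on it the integrand is $O(U^{A+1})$-Lipschitz in $(\tau,v)$. A Riemann sum of mesh $U^{-A-3}$ thus costs another $O(1/U)$.

This sum combines values $G(z)$ with $|z|\le6U$, and its coefficients have total absolute value $O(U)$. In $G(z)=\int\rho(z-v')\psi^{(A+2)}(v')\,dv'$, the integrand has total variation $O(U^A)$. A Riemann sum of mesh $U^{-A-2}$ approximates each such value within $O(U^{-2})$. We obtain a network of size $U^{O(1)}$, with complex output weights, that is within $O(1/U)$ of $e(\omega_0t)$ on $[-U,U]$.

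Finally, Cauchy–Schwarz and Parseval's identity for $u'$ give $\sum_{|\ell|>9M^4}|\hat u(\ell)|\le1/(3M)$. For $|\ell|\le 9M^4$, approximate $e(\ell t)$ by substituting $\ell t/\omega_0$ into the network above, with $U$ a large constant times $M^6$. Sum these networks with coefficients $\hat u(\ell)$ and take the real part. This adds an error of at most $1/(3M)$. The last third of the error budget lets us compute $\widehat W(\omega_0)$ and the $\hat u(\ell)$ by quadrature. ∎

Next we choose the periodic function to approximate. The moment correction below follows an idea of [DKS17].

**Lemma 4.2.** *For every $P\geq 1$ there is a nonconstant, Lipschitz, $1$-periodic function $\phi$ with $\int_0^1H_p(\phi(t))\,dt=0$ for $1\le p\le P$.*

*Proof.* For $T\ge1$, let $\pi_T$ be the unique polynomial of degree at most $P$ such that
$$\int_{-1}^1z^p\pi_T(z)\,dz=\int_{|z|>T}z^p\nu(z)\,dz\qquad(0\le p\le P).$$
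As $T\to\infty$, it tends to zero uniformly on $[-1,1]$. For large $T$, the function $\nu\mathbf 1_{[-T,T]}+\pi_T\mathbf 1_{[-1,1]}$ is therefore a probability density that is bounded away from zero on $[-T,T]$. Its first $P$ moments are Gaussian, and its quantile function is Lipschitz. Let $\phi(t)$ be this quantile function evaluated at $2\operatorname{dist}(t,\mathbb Z)$. ∎

The next lemma is our substitute for exact periodicity. From here on, implied constants may also depend on $P$. The constants $C_1$ and $C_2$ do not.

**Lemma 4.3.** *There is an integer $C_2\geq1$, depending only on $\rho$, with the following property. Fix $P$. For every sufficiently large integer $R$ and every $\delta\in(0,1)$, one can find in time $\mathrm{poly}(R/\delta)$ a univariate $\rho$-network $g$ such that:*

1. *its size and its total variation on $[0,1]$ are at most $R^{C_2}$;*
2. *$|g|=O(1)$ on $[0,1]$;*
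3. *$\left|\int_0^1H_p(g(t))\,e(-\ell t)\,dt\right|\le\delta$ for all $1\le p\le P$ and all integers $|\ell|\le R$.*

*Proof.* Let $Q=2R+1$. Let $T_1,\dots,T_Q$ be the usual real orthonormal basis of the trigonometric polynomials of degree at most $R$, so that $|T_i|\le\sqrt2$. If $v$ is bounded and $1$-periodic and $T$ is a trigonometric polynomial of degree less than $Q$, then
$$\int_0^1v(Qt)\,T(t)\,dt=\int_0^1v\cdot\int_0^1T, \tag{4.1}$$
because all frequencies of $v(Qt)$ are multiples of $Q$.

Take $\phi$ from Lemma 4.2. Its range is a nondegenerate interval, so $H_1'(\phi),\dots,H_P'(\phi)$ are linearly independent. Let $\phi_1,\dots,\phi_P$ be the dual basis of their span, so that $\int_0^1H_p'(\phi)\phi_j=\mathbf 1\{p=j\}$. Define
$$u_0(t)=\phi(Qt),\qquad u_{ji}(t)=\phi_j(Qt)\,T_i(t)\qquad(j\le P,\ i\le Q).$$
The product $T_iT_{i'}$ has degree at most $2R<Q$. So (4.1) gives
$$\int_0^1H_p(u_0)\,T_i=0,\qquad\int_0^1H_p'(u_0)\,u_{ji'}\,T_i=\mathbf 1\{p=j,\ i=i'\}. \tag{4.2}$$

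The functions $u_0$ and $u_{ji}$ are bounded by $O(1)$ and are $O(Q)$-Lipschitz. Lemma 4.1 with $M=Q^4$ gives networks $g_0$ and $g_{ji}$ within $Q^{-4}$ of them on $[0,1]$. For $z\in\mathbb R^{PQ}$, put
$$g^z=g_0+\sum_{j,i}z_{ji}\,g_{ji},\qquad F_{pi}(z)=\int_0^1H_p(g^z)\,T_i .$$
On the cube $\|z\|_\infty\le Q^{-3}$ we have $\sup_{[0,1]}|g^z-u_0|=O(Q^{-2})$. Comparing with (4.2), we get
$$\|F(0)\|_\infty=O(Q^{-4}),\qquad\frac{\partial F_{pi}}{\partial z_{ji'}}=\int_0^1H_p'(g^z)\,g_{ji'}\,T_i=\mathbf 1\{p=j,\ i=i'\}+O(Q^{-2}).$$
Each row of the Jacobian has $PQ$ entries. So for large $Q$, the map $z\mapsto z-F(z)$ is $\frac12$-Lipschitz on the cube in the maximum norm, and $\|F(0)\|_\infty\le Q^{-3}/4$. It maps the cube into itself and has a fixed point $z^*$, at which $F(z^*)=0$.

To compute a solution, iterate this map from $0$, evaluating $F$ by Riemann sums to accuracy $\delta Q^{-3}/100$. The iterates stay in the cube. After $O(\log(2/\delta))$ steps they are within $\delta/10$ of $z^*$. The resulting $z$ has $\|F(z)\|_\infty\le\delta/2$, so $g=g^z$ satisfies (2) and (3).

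The size of $g$ is at most $(PQ+1)Q^{4C_1}$, which is at most $R^{4C_1+2}$ for large $R$. A univariate network of size $M$ has total variation at most $M^2A(2M)^A$ on $[0,1]$. This proves (1), and it shows that the Riemann sums need only $\mathrm{poly}(R/\delta)$ terms. ∎

The size of $g$ does not depend on $\delta$. We never make $g$ closer to periodic. We only remove the part of its error that is visible at low frequencies.

## 5. Reduction from Noisy Characters to Networks under Gaussian Noise

Fix an integer $P\ge2$. Let $N\to\infty$, $d\le\mathrm{poly}(N)$ and $1\le S\le N$. Call $s\in\mathbb Z^d$ *admissible* if $0<\|s\|_2\le S$. Set
$$L=S\log N,\qquad R=\lceil L\log N\rceil\le N^2,\qquad\kappa=N^{-2C_2-3}.$$
Take $g$ from Lemma 4.3 with $\delta=N^{-P-2}$. For admissible $s$, define
$$t_s(x)=\frac12+\frac{\langle s,x\rangle}{L},\qquad g_s(x)=g(t_s(x)).$$
Then $g_s$ is a network of size at most $2R^{C_2}$. For Gaussian $x$, the variable $t_s(x)$ has density at most $L$, and
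$$\Pr[t_s(x)\notin[0,1]]\le2\exp(-(\log N)^2/8)=N^{-\omega(1)}. \tag{5.1}$$

Let $\mathcal D_s$ be the law of $(x,\ \kappa g_s(x)+\sqrt{1-\kappa^2}\,\xi)$, and let $\mathcal D_0$ be the law of $(x,\xi)$. We first recall the standard way to generate the inputs.

**Lemma 5.1.** *Let $\gamma\ge\log N$ and let $\theta$ be uniform in $\mathbb T^d$. Draw $x$ from $(\theta+\mathbb Z^d)/\gamma$ with probability proportional to $\nu_d(x)$. Then the law of $x$ is within $N^{-\omega(1)}$ of $\mathcal N(0,I_d)$.*

*Proof.* The coordinates of $x$ are independent. Each has density $\nu(z)/\Theta(\gamma z)$, where by Poisson summation
$$\Theta(v)=\sum_{j\in\mathbb Z}\gamma^{-1}\nu\Big(\frac{v+j}\gamma\Big)=\sum_{j\in\mathbb Z}\exp(-2\pi^2\gamma^2j^2)\,e(jv)=1\pm N^{-\omega(1)}.$$
Sum the errors over the $d$ coordinates. ∎

We now generate the labels.

**Lemma 5.2.** *For each $\lambda'\in[1/N,1]$ there is a randomized $\mathrm{poly}(N)$-time map $(\theta,\zeta)\mapsto(x,y)$, not depending on $s$, with the following properties.*

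1. *It sends every null source to within $N^{-\omega(1)}$ of $\mathcal D_0$.*
2. *If $s$ is admissible and $|\lambda-\lambda'|\le N^{-P-1}$, it sends every $(s,\lambda)$-source to within $O(N^{-P})$ of $\mathcal D_s$.*

*Proof.* **Truncations.** For $1\le p\le P$, let $c_{p\ell}$ be the Fourier coefficients of $H_p(g)$ on $[0,1]$. By parts (1) and (2) of Lemma 4.3, the periodic extension of $H_p(g)$ has variation $O(N^{2C_2})$ per period. Hence $|c_{p\ell}|\le V/|\ell|$ for $\ell\neq0$, where $V=O(N^{2C_2})$.

Put $J=N^{2P+4C_2+2}$ and
$$v_p(t)=\sum_{R<\ell\le J}2\operatorname{Re}\big(c_{p\ell}\,e(\ell t)\big).$$
By Parseval's identity and part (3) of Lemma 4.3,
$$\int_0^1|H_p(g)-v_p|^2\le(2R+1)\delta^2+2V^2/J=O(N^{-2P-2}).$$
For Gaussian $x$, the variable $t=t_s(x)$ has density at most $N^2$. So Cauchy–Schwarz gives
$$\mathbb E\big[\,|H_p(g(t))-v_p(t)|\,\mathbf 1\{t\in[0,1]\}\big]=O(N^{-P}). \tag{5.2}$$

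Let $\bar H_p$ be $H_p\mathbf 1\{|H_p|\le N\}$ minus its Gaussian mean. Then $\bar H_p$ has mean zero, $|\bar H_p|\le2N$, and $\mathbb E|\bar H_p(\xi)-H_p(\xi)|=N^{-\omega(1)}$.

**Definition of the map.** Let $Z=\sum_{R<\ell\le J}1/\ell=O(\log N)$. Given $(\theta,\zeta)$, do the following.

1. Choose $1\le p\le P$ and $R<\ell\le J$ with probability $\pi_{p\ell}=1/(PZ\ell)$.
2. Draw $x$ from $\theta$ as in Lemma 5.1, with $\gamma=\ell/L\ge\log N$.
3. Compute
$$\beta=\frac{2\kappa^p}{\lambda'\pi_{p\ell}}\operatorname{Re}\big((-1)^\ell c_{p\ell}\,\zeta\big).$$
4. Draw $y$ from the density $\nu(y)\big(1+\beta\bar H_p(y)\big)$.

We have $|\beta|\le2\kappa NPZV=O(N^{-2}\log N)\le1/(2N)$. So step 4 uses a valid density, which is at most $2\nu$ and can be sampled by rejection. It suffices to compute the $c_{p\ell}$ by quadrature to accuracy $N^{-P}/J$. This preserves both (5.2) and the bound $|c_{p\ell}|=O(N^{2C_2}/\ell)$.

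**The law of the output.** Given $p$ and $\ell$, the input $x$ determines $\theta=\ell x/L\bmod\mathbb Z^d$. Given also $\theta$, it is independent of $\zeta$. Since $s$ is an integer vector,
$$\mathbb E[(-1)^\ell\zeta\mid x,p,\ell]=\lambda\,e(\ell/2)\,e(\ell\langle s,x\rangle/L)=\lambda\,e(\ell\,t_s(x)).$$
By Lemma 5.1, we may replace the law of $x$ given $(p,\ell)$ by $\nu_d$, at a cost of $N^{-\omega(1)}$. Averaging over $(p,\ell)$ then gives the joint density
$$\nu_d(x)\,\nu(y)\Big(1+\frac\lambda{\lambda'}\sum_{p=1}^P\kappa^p\,v_p(t_s(x))\,\bar H_p(y)\Big). \tag{5.3}$$
For $\lambda=0$ this is $\mathcal D_0$, which proves the first claim.

**Comparison with $\mathcal D_s$.** The sum in (5.3) has absolute value at most $4\kappa NPZV\le1$. So replacing $\lambda/\lambda'$ by 1 costs at most $N^{-P}$.

Both distributions have a Gaussian $x$-marginal, so by (5.1) we may restrict to $t_s(x)\in[0,1]$. On this event we make three changes and measure their cost in $L^1$.

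- Replacing $v_p$ by $H_p(g)$ costs $O(N^{-P})$, by (5.2) and $\mathbb E|\bar H_p(\xi)|\le2$.
- Replacing $\bar H_p$ by $H_p$ costs $N^{-\omega(1)}$, because $g$ is bounded.
- Adding the terms with $p>P$ costs $O(\kappa^{P+1})$, by orthonormality and Cramér's inequality.

By (2.1), the result is the density of $\mathcal D_s$. ∎

The bias $\lambda$ is unknown and may depend on $s$. We handle this by trying all values on a grid.

**Corollary 5.3.** *Let $\mathcal B_1,\dots,\mathcal B_K$ be $\mathrm{poly}(N)$-time tests on $m$ samples each, with $K\le\mathrm{poly}(N)$. Let $\tau=1/\mathrm{poly}(N)$ satisfy $mN^{-P}=o(\tau)$. There is a detector that detects every admissible $s$ for which some $\mathcal B_i$ distinguishes $\mathcal D_s^{\otimes m}$ from $\mathcal D_0^{\otimes m}$ with advantage at least $\tau$.*

*Proof.* Consider every $i$, and every multiple $\lambda'$ of $N^{-P-1}$ in $[1/N,1]$. Estimate the acceptance probability of $\mathcal B_i$ on source samples transformed by Lemma 5.2, and also on samples from $\mathcal D_0$. With polynomially many repetitions, all estimates are accurate to $\tau/10$, except with probability $2^{-N}$. Accept if some pair of estimates differs by more than $\tau/2$.

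For a null source, every true difference is $o(\tau)$. For $s$ as in the statement and $\lambda'$ nearest to $\lambda$, some true difference is at least $\tau-O(mN^{-P})=(1-o(1))\tau$. ∎

## 6. Constant Variance and Exponentially Small Noise

The signal in $\mathcal D_s$ is much weaker than the noise. We now add many such signals at geometrically increasing scales.

**Theorem 6.1.** *Assume that the learner of Theorem 3.1 exists. Let $n\le N$, and let $\mathcal S$ be a $\mathrm{poly}(N)$-time samplable distribution on nonzero vectors of $\mathbb Z^n$ of norm at most $N$. Then there is a detector that detects a $1/\mathrm{poly}(N)$ fraction of the vectors $s\sim\mathcal S$.*

*Proof.* Pad to dimension $d=N^{\lceil(6C_2+7)/c\rceil}$ and use Section 5 with $S=N$. We may assume $\varepsilon\le1$. The constant $P$ is chosen at the end.

**The networks.** Let $\sigma_i=\sigma(1-\kappa^2)^{-i/2}$, and let $K$ be the least index with $\sigma_K^2\ge2$. Then $\sigma_K^2\le3$ and $K\le3\kappa^{-2}\log(2/\sigma)\le\mathrm{poly}(N)$. For admissible $s_1,\dots,s_K$, define
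$$f(x)=\sum_{j=1}^K\kappa\sigma_j\,g_{s_j}(x).$$
Its width is at most $KR^{C_2}$, and its weights are at most $2R^{C_2}$. So its size is at most $N^{6C_2+7}\log(2/\sigma)\le k$.

Let $\mathcal E$ be the event that some $t_{s_j}(x)$ lies outside $[0,1]$. Off $\mathcal E$ we have $|f|=O(\kappa K)\le K$ for large $N$. By (2.2), (5.1) and Cauchy–Schwarz,
$$\mathbb E\big[(|f|+K)^4\,\mathbf 1_{\mathcal E}\big]=N^{-\omega(1)}. \tag{6.1}$$

**Definition of the test $\mathcal B$.** Let $m_1$ be the sample size of the learner, and let $m_2=\lceil NK^4/\varepsilon^2\rceil$. On $m=m_1+m_2$ samples, $\mathcal B$ does the following.

1. It runs the learner on $m_1$ samples and clips the hypothesis to $[-K,K]$, obtaining $h$.
2. On the other samples it computes the empirical variance $\hat V$ of $y$ and the empirical mean $\hat L$ of $(y-h(x))^2$.
3. It accepts if $|\hat V-\sigma_K^2|>1/4$ or $\hat V-\hat L>\varepsilon/2$.

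In both cases below, $\mathbb Ey^4=O(K^4)$. By Chebyshev's inequality, both estimates are accurate to $\varepsilon/10$ with probability $1-o(1)$.

*Case I: $y=f(x)+\sigma\xi$.* If $|\operatorname{Var}y-\sigma_K^2|\ge1/2$, the test accepts with probability $1-o(1)$. Otherwise $\operatorname{Var}f=\operatorname{Var}y-\sigma^2\in[1/2,4]$, so the learner succeeds with probability at least $2/3$. By (6.1), clipping increases its error by at most $N^{-\omega(1)}$. On success we thus have $\mathbb E(y-h)^2\le\operatorname{Var}y-\varepsilon+N^{-\omega(1)}$. So $\mathcal B$ accepts with probability at least $2/3-o(1)$, for every choice of the $s_j$.

*Case II: $y=\sigma_K\xi$.* Here $\mathbb E(y-h)^2\ge\operatorname{Var}y=\sigma_K^2$ for every $h$. So $\mathcal B$ accepts with probability $o(1)$.

**Hybrids.** Draw $s_1,\dots,s_K$ independently from $\mathcal S$. Let $p_i$ be the acceptance probability of $\mathcal B$ on samples with labels
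$$y=\sigma_i\xi+\sum_{j>i}\kappa\sigma_j\,g_{s_j}(x).$$
The two cases give $p_0-p_K\ge1/2$.

For $1\le i\le K$, the test $\mathcal B_i$ draws $s_{i+1},\dots,s_K$ itself. It replaces each input label $y$ by $\sigma_iy+\sum_{j>i}\kappa\sigma_jg_{s_j}(x)$ and runs $\mathcal B$. On $\mathcal D_0^{\otimes m}$ it accepts with probability $p_i$. On $\mathcal D_s^{\otimes m}$ with $s\sim\mathcal S$ it accepts with probability $p_{i-1}$, because
$$\sigma_i\big(\kappa g_s(x)+\sqrt{1-\kappa^2}\,\xi\big)=\kappa\sigma_ig_s(x)+\sigma_{i-1}\xi .$$
Some $i$ has $p_{i-1}-p_i\ge1/(2K)$. For this $i$, the advantage of $\mathcal B_i$ is at least $\tau=1/(4K)$ for at least a $1/(4K)$ fraction of the vectors $s$.

Neither $m$ nor $K$ depends on $P$. We can therefore fix $P$ so large that $mN^{-P}=o(\tau)$, and apply Corollary 5.3. ∎

## 7. The Hardness of Learning from Lattices and from Parities

It remains to turn LWE samples and parity samples into sources.

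### 7.1. Proof of Theorem 3.1(a)

Choose a prime $q\in[n\log n,\,2n\log n]$ and put $\alpha=3\sqrt n/q$. The secret $s\sim\chi^n$ of Theorem 2.3 satisfies $0<\|s\|_2\le2n$ with probability $1-o(1)$. Let $\mathcal S$ be its law conditioned on this event, and let $N=2n$. On this event $|s_i|<q/2$ for all $i$, once $n$ is large.

Let $v\in[-\frac12,\frac12]^n$ have independent coordinates with density proportional to
$$\Big(\frac{\sin(\pi\lfloor q/4\rfloor v_i)}{\sin(\pi v_i)}\Big)^4.$$
This is the Jackson kernel. It is an even trigonometric polynomial of degree less than $q/2$, and its second moment is $O(q^{-2})$. Map a sample $(u,b)\in\mathbb Z_q^n\times\mathbb Z_q$ to
$$\theta=u/q+v\bmod\mathbb Z^n,\qquad\zeta=e(b/q).$$

For $j\in\mathbb Z^n$, the number $\mathbb E\,e(-\langle j,v\rangle)$ vanishes unless $\|j\|_\infty<q/2$. Also $\mathbb E\,e(-\langle j,u\rangle/q)$ vanishes unless $j\equiv0\pmod q$. Hence $\theta$ is exactly uniform. If $b$ is uniform and independent of $u$, we get a null source. If $b=\langle s,u\rangle+z$, then
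$$\mathbb E[\zeta\,e(-\langle j,\theta\rangle)]=\mathbb E\,e(z/q)\cdot\mathbf 1\{j\equiv s \bmod q\}\cdot\mathbb E\,e(-\langle j,v\rangle),$$
which vanishes unless $j=s$. So we get an $(s,\lambda)$-source with
$$\lambda=\mathbb E\cos(2\pi z/q)\cdot\mathbb E\cos(2\pi\langle s,v\rangle)\ge\big(1-O(n/q^2)\big)\big(1-O(n^2/q^2)\big)\ge\tfrac12 .$$

The detector of Theorem 6.1 accepts LWE samples with probability at least $1/\mathrm{poly}(n)$. It accepts uniform samples with probability at most $2^{-N}$. Theorem 2.3 now solves GapSVP within $\tilde O(n/\alpha)=\tilde O(n^{3/2})$. ∎

### 7.2. Proof of Theorem 3.1(b)

Let $N=\max\{n,\lceil2^r/(1-2\eta)\rceil\}$. We can try every value of $|I|$ and check the resulting candidates, together with the empty set, on fresh samples. So assume $|I|=r\ge1$. Let $\eta'\le\eta$ be the true noise rate.

Given $(z,y)$, draw $v_1,\dots,v_n\in\mathbb T$ independently, with densities $1+z_i\cos(2\pi v_i)$. Then $v$ is uniform. Given $v$, the $z_i$ are independent with means $\cos(2\pi v_i)$. Draw an independent uniform $u\in\mathbb T$ and set
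$$\theta=v-(u,\dots,u),\qquad\zeta=y\,e(-ru).$$
The pair $(\theta,u)$ is uniform, so
$$\mathbb E[\zeta\mid\theta]=(1-2\eta')\int_0^1e(-ru)\prod_{i\in I}\cos(2\pi(\theta_i+u))\,du=(1-2\eta')\,2^{-r}\,e\Big(\sum_{i\in I}\theta_i\Big).$$
This is a $(\mathbf 1_I,\lambda)$-source with $\lambda\ge1/N$.

Apply Theorem 6.1 with $\mathcal S$ uniform on the indicator vectors of $r$-subsets of $[n]$. A random permutation of the coordinates of $\theta$ turns $\mathbf 1_I$ into a draw from $\mathcal S$. Run the detector under polynomially many independent permutations, and accept if any run accepts. For every $I$, this distinguishes our source from any null source, with error at most $\mathrm{poly}(N)2^{-N}$.

Finally, replace the coordinate $\theta_i$ by a fresh uniform variable. The result is a null source if $i\in I$, and a $(\mathbf 1_I,\lambda)$-source otherwise. Testing each $i$ recovers $I$ in time $\mathrm{poly}(N)$. Theorem 2.4 gives the claims about DNF formulas and juntas. ∎

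### 7.3. Proof of Theorem 3.3

The vectors in Section 7.2 have norm $\sqrt r\le\sqrt{\log N}$. It is therefore enough to detect every admissible $s$ when $S=\sqrt{\log N}$.

Pad to dimension $d=N^{\lceil(4C_2+7)/c\rceil}$, so that $d^{-c}\le\kappa^2/4$. Now $R=\lceil(\log N)^{5/2}\rceil$. The network $f_s=\kappa g_s/\sqrt{1-\kappa^2}$ has parallel weight vectors and size at most $2R^{C_2}\le(\log d)^{3C_2}$. We take $C=3C_2$.

We claim that $\mathbb Eg_s^2\ge1-o(1)$. For $\ell>R$,
$$|\mathbb E\,e(\ell\,t_s(x))|=\exp(-2\pi^2\ell^2\|s\|_2^2/L^2)=N^{-\omega(1)} .$$
Hence $|\mathbb E\,v_2(t_s(x))|=N^{-\omega(1)}$. Also $|v_2|\le\mathrm{poly}(N)$ everywhere. Since $g^2=1+\sqrt2H_2(g)$, the claim follows from (5.1) and (5.2).

Consider the following test. It rescales the labels to $y'=y/\sqrt{1-\kappa^2}$, runs the learner, and clips the hypothesis to $[-1,1]$, obtaining $h$. From $N/\kappa^4$ fresh samples it estimates
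$$\Delta=\mathbb E\big[y'^2-(y'-h(x))^2\big],$$
and it accepts if the estimate exceeds $\kappa^2/4$. Under both $\mathcal D_0$ and $\mathcal D_s$, the estimate is accurate to $\kappa^2/10$ with probability $1-o(1)$.

Under $\mathcal D_0$ we have $\Delta\le0$. Under $\mathcal D_s$ we have $y'=f_s(x)+\xi$. As in (6.1), clipping costs $N^{-\omega(1)}$. So with probability at least $2/3$,
$$\Delta=\mathbb Ef_s^2-\mathbb E(h-f_s)^2\ge(1-o(1))\kappa^2-\kappa^2/4\ge\kappa^2/2 .$$
The test therefore has advantage at least $1/2$ for every admissible $s$. Its sample size does not depend on $P$, so Corollary 5.3 applies for a large constant $P$. The argument of Section 7.2 then recovers $I$. ∎

## 8. Conclusions

For tame activations, the condition that makes one hidden layer networks universal also makes them hard to learn under Gaussian inputs and Gaussian noise. Exact periodicity is not needed. It suffices that finitely many polynomials of the network have no low frequencies, and every tame non-polynomial activation can achieve this. The hardness follows either from GapSVP with a fixed polynomial factor or from the hardness of learning DNF formulas.

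Our argument needs $\sigma>0$, and it uses biases and weights that grow with $d$. It also uses bounded variation to control the Fourier coefficients in Lemma 5.2. We do not know whether the dichotomy extends to all continuous activations of polynomial growth.
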